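# A Counting Proof of Generic Identifiability for Sub-Regressions with at Least Two Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CorReg model of Théry, Biernacki and Loridant explains correlated covariates by linear sub-regressions on uncorrelated ones. Its main theorem states that the structure is identifiable when every sub-regression has at least two predictors. We prove by one chain of three inequalities that such a structure is determined by the correlation matrix, provided that responses sharing a predictor are correlated. This proviso holds for almost all coefficients, and neither condition is required of the competing structure. The theorem follows without any proviso when identifiability refers to families of distributions. If it refers to every single parameter value, the theorem is false, as a five-variable example shows. For independent free covariates and independent Gaussian noises of positive variance, we determine all the exceptions.

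**Keywords.** Regression, correlations, identifiability, orthogonal representations, faithfulness

## 1 Introduction

A system of regressions between covariates is a readable summary of their correlations, but its interpretation is safe only if no other system explains the same distribution. For the CorReg model, Théry, Biernacki and Loridant [6, Section 7.2] give a sufficient condition: each sub-regression should have at least two predictors.

Their proof first classifies the pairs of covariates with non-zero covariance, then derives a contradiction in each of two cases. It relies on the assertion that two responses with a common predictor are correlated [6, (36)], applied to both structures being compared. However, the contributions of several common predictors can cancel. A proof therefore has to say what is meant by identifiability.

Graphical models offer other routes. Under the two-predictor condition every arrow lies in a v-structure, so the theorem of Verma and Pearl [7] leaves no other Markov equivalent graph. This uses the general theory of d-separation. The closest results concern marginal independence. Textor, Idelberger and Liśkiewicz [5, Theorem 4.7] describe the minimal posets explaining a marginal independence graph through its simplicial vertices. Markham, Deligeorgaki, Misra and Solus [2, Lemma 2] show by the pigeonhole principle that the sources of a directed acyclic graph form a maximum independent set of its marginal independence graph. All these results compare graphs. To apply them directly to a distribution, one excludes cancellations in both structures.

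Our approach is to count the free covariates in two ways. One bound is the pigeonhole count of [2]. The other is the dimension bound familiar from orthogonal representations of graphs [1], which is unaffected by cancellations. Together they leave no room for a second structure. The proof needs no classification lemma, case distinction or graph theory. Its only outside ingredient is that non-zero orthogonal vectors are linearly independent. It also proves more than the argument of [6], since the competing structure is arbitrary.

Section 2 sets out the model. Section 3 contains the proof, and Section 4 describes what happens when cancellations occur. Section 5 concludes. The classification of the exceptions, which the main proof does not use, is proved in the Appendix.

## 2 Model of sub-regressions

Let $X=(X^1,\dots,X^d)$ be the covariates of one individual. As is implicit in [6, Section 7], their variances are finite and non-zero. Unless stated otherwise we centre and scale them, which does not change which coefficients vanish. Intercepts are thus allowed, and do not count as predictors. We write $\rho_{ij}=\operatorname{cov}(X^i,X^j)$.

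A *structure* $S$ consists of a partition of $\{1,\dots,d\}$ into *free* covariates $J_f$ and *responses* $J_r$, together with a non-empty set of *predictors* $P_i\subseteq J_f$ for each $i\in J_r$. We say that $X$ *follows* $S$ when the next hypothesis holds.

**Hypothesis 1** *For each $i\in J_r$,*
$$X^i=\sum_{k\in P_i}a_{ik}X^k+\varepsilon_i,\qquad a_{ik}\neq0\ \text{ for } k\in P_i,$$
*and the free covariates and the noises $\varepsilon_i$, taken all together, are pairwise uncorrelated.*

This is a property of the distribution of $X$. It is the second-order part of Hypotheses 1–3 of [6], which also make the noises Gaussian and independent. The variances $\sigma_i^2=\operatorname{Var}(\varepsilon_i)$ may be zero, so exact sub-regressions are included.

**Notation.** For $i\in J_f$, put $P_i=\{i\}$, $a_{ii}=1$ and $\varepsilon_i=0$. Put $a_{ik}=0$ whenever $k\in J_f\setminus P_i$. Every covariate now has a non-zero vector $a_i=(a_{ik})_{k\in J_f}\in\mathbb R^{J_f}$, with support $P_i$. Expanding the covariance gives
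$$\rho_{ij}=\langle a_i,a_j\rangle\qquad(i\ne j).\tag{1}$$
Taking the second index free, we get
$$a_{ik}=\rho_{ik}\qquad(k\in J_f).\tag{2}$$
So the correlations and the set $J_f$ determine the whole structure.

## 3 Identifiability

### 3.1 Definitions

In [6, (33)], identifiability means that $\mathbb P(X;S)\neq\mathbb P(X;\tilde S)$ for $S\ne\tilde S$. The parameters are not displayed, and two readings are possible.

- $S$ is *identifiable as a model* if its family of distributions, obtained by letting the parameters vary, differs from that of every other structure.
- $S$ is *identifiable at a given parameter value* if the resulting $X$ follows no other structure.

For the second reading we use the following condition.

**Hypothesis 2 (no cancellation)** *Two responses of $S$ with a common predictor are correlated.*

It is equivalent to
$$\rho_{ij}=0\ \Longrightarrow\ P_i\cap P_j=\emptyset\qquad\text{for all } i,j,\tag{3}$$
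because (2) makes this implication automatic when $i$ or $j$ is free. In [6], Hypothesis 2 is presented as a consequence of the model. It holds for almost all coefficients (see the Corollary), but not for all (Section 4.1).

### 3.2 The two-predictor condition

**Theorem 1.** *Let $X$ follow $S$ without cancellation, and suppose that $|P_i|\ge2$ for every $i\in J_r$. Then $X$ follows no other structure.*

**Proof.** Let $X$ also follow $\tilde S$, whose objects we mark with a tilde. By (1) for $\tilde S$, the vectors $\tilde a_k$, $k\in J_f$, are orthogonal. They are non-zero and lie in $\mathbb R^{\tilde J_f}$, so $|J_f|\le|\tilde J_f|$. By (3), the sets $P_i$, $i\in\tilde J_f$, are disjoint non-empty subsets of $J_f$. Hence
$$|J_f|\ \le\ |\tilde J_f|\ \le\ \sum_{i\in\tilde J_f}|P_i|\ \le\ |J_f|.\tag{4}$$
Equality holds throughout. Every $i\in\tilde J_f$ therefore has $|P_i|=1$, and so belongs to $J_f$. Thus $\tilde J_f=J_f$, and (2) gives $\tilde S=S$. □

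**Corollary (the criterion of [6]).** *Suppose that every sub-regression of $S$ has at least two predictors. Then $S$ is identifiable as a model. Moreover, for any fixed joint distribution of the free covariates and noises allowed by Hypothesis 1, $S$ is identifiable at Lebesgue-almost every choice of coefficients, and at every choice of positive coefficients.*

**Proof.** Let $\alpha_{ik}$ be the coefficients before scaling. In those units, distinct responses $i,j$ have covariance
$$\sum_{k\in P_i\cap P_j}\alpha_{ik}\alpha_{jk}\operatorname{Var}(X^k).$$
When $P_i\cap P_j\ne\emptyset$, this polynomial in $\alpha$ is positive at positive coefficients, so it vanishes only on a null set. Theorem 1 gives the second assertion. In particular, take independent standard Gaussian free covariates and noises, and all coefficients equal to 1. The resulting distribution belongs to the family of $S$ and to no other. □

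**Remarks**

- The competitor $\tilde S$ may have cancellations and one-predictor sub-regressions.
- The results remain true under Hypotheses 4 and 5 of [6], which restrict the free covariates to independent Gaussian mixtures and bound the size of the structures. They hold for any sample size, since the distribution of a sample determines that of one individual.
- If $S$ has no cancellation but has some one-predictor sub-regressions, (4) is still valid. It shows that $\tilde J_f$ is obtained from $J_f$ by replacing some free covariates $k$, each by a response whose only predictor is $k$. These are the permutations mentioned in [6, Section 3.1].
- The null-set argument is the usual one for faithfulness in linear models [4].

## 4 Effect of cancellations

### 4.1 A counterexample to identifiability at every parameter value

Let $X^1,X^2,X^5,\varepsilon_3,\varepsilon_4$ be independent standard Gaussian variables. Without scaling, set
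$$X^3=X^1+X^2+\varepsilon_3,\qquad X^4=X^1-X^2+\varepsilon_4 .$$
Then also
$$X^1=\tfrac13X^3+\tfrac13X^4+\eta_1,\qquad X^2=\tfrac13X^3-\tfrac13X^4+\eta_2,$$
where $3\eta_1=X^1-\varepsilon_3-\varepsilon_4$ and $3\eta_2=X^2-\varepsilon_3+\varepsilon_4$. In the orthonormal system $(X^1,X^2,\varepsilon_3,\varepsilon_4)$, the variables $X^3,X^4,3\eta_1,3\eta_2$ have coordinates
$$(1,1,1,0),\quad(1,-1,0,1),\quad(1,0,-1,-1),\quad(0,1,-1,1).$$
These vectors are orthogonal, so $X^3,X^4,X^5,\eta_1,\eta_2$ are independent Gaussian variables.

The same distribution thus has two structures, with free sets $\{1,2,5\}$ and $\{3,4,5\}$. Each has two sub-regressions with two predictors apiece. Both satisfy all five hypotheses of [6]: the covariate $X^5$ is there so that the numbers of responses and of predictors per sub-regression are below $d/2$. Assertion (36) of [6] fails because $\operatorname{cov}(X^3,X^4)=0$. Hence Hypothesis 2 cannot be dropped from Theorem 1.

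### 4.2 All the exceptions under independence and Gaussian noise

We say that $X$ is *generated by* $S$ if it follows $S$ and the next hypothesis holds.

**Hypothesis 3** *The free covariates and the noises $\varepsilon_i$, $i\in J_r$, are mutually independent, and these noises are Gaussian with positive variances.*

Join each response to its predictors, and call the connected components of the resulting graph *blocks*. A block is *reversible* if it has $m\geq1$ responses and $m$ free covariates, and its $m\times m$ matrix $C=(a_{ik})$ of scaled coefficients satisfies
$$CC'=C'C=cI\qquad\text{for some }0<c<1.$$

**Theorem 2.** *Let $X$ be generated by $S$. Then $X$ is also generated by another structure if and only if $S$ has a reversible block whose free covariates are Gaussian.*

The proof is in the Appendix. The case $m=1$ is the familiar reversal of a simple Gaussian regression, and it is the only case that the two-predictor condition excludes. The example above has $m=2$ and $c=2/3$. That non-Gaussianity helps to orient linear models is well known [3].

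## 5 Conclusion and perspectives

The two-predictor criterion reduces to the count (4). It holds for models, and at every parameter value without cancellation, using only second moments. It does not hold at all parameter values. Under Hypothesis 3, the only obstruction is a Gaussian block whose scaled coefficient matrix is a multiple of an orthogonal matrix. Theorem 1 covers exact sub-regressions, but we have not classified the exceptions in that case.

## Appendix

## 6 Proof of Theorem 2

For a set of indices $U$, let $X_U$ be the column vector of the corresponding covariates.

### 6.1 Necessity

Let $X$ be generated by both $S$ and $\tilde S\ne S$. By (2), $J_f\neq\tilde J_f$. The first inequality in (4) used only Hypothesis 1, so $|J_f|\le|\tilde J_f|$. Hence there is some $v\in\tilde J_f\setminus J_f$. Let $K$ be its block in $S$, and put $U=K\cap J_f$ and $V=K\cap J_r$.

**Every covariate of $K$ changes role.** Let $R=(\rho_{ij})$ and $D=\operatorname{diag}(\sigma_i^2)$, where $\sigma_i=0$ for $i\in J_f$. Let $\Pi$ be the diagonal matrix with ones on $J_f$ and zeros elsewhere. Equations (1) and (2), with $1=\|a_i\|^2+\sigma_i^2$, say that $R\Pi R=R-D$. Subtracting the same identity for $\tilde S$ gives
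$$RER=\Delta,\qquad\text{where } E=\Pi-\tilde\Pi,\quad \Delta=\tilde D-D.$$
The diagonal matrix $G=E\Delta=\Delta E$ commutes with $R$, since
$$GR=RERER=RG.$$
So $G_{ii}=G_{jj}$ whenever $\rho_{ij}\ne0$. A response is correlated with each of its predictors, so for all $i\in K$ we have $G_{ii}=G_{vv}=\sigma_v^2>0$.

In particular $E_{ii}\ne0$ on $K$. Thus in $\tilde S$ the elements of $V$ are free and those of $U$ are responses. Since $G_{ii}=\sigma_i^2$ on $V$ and $G_{ii}=\tilde\sigma_i^2$ on $U$, all these noise variances equal $\sigma_v^2$.

**The block is reversible.** By (1), the covariates in $K$ are uncorrelated with those outside $K$. Put $C=(\rho_{ik})_{i\in V,\,k\in U}$. Applying (2) to each structure gives
$$X_V=CX_U+\varepsilon_V,\qquad X_U=C'X_V+\tilde\varepsilon_U.\tag{5}$$
Both $X_U$ and $X_V$ have identity covariance matrix, each being free in one of the structures. Taking covariances in (5) yields $CC'=cI$ and $C'C=cI$, with $c=1-\sigma_v^2<1$. As $C\neq0$, we have $c>0$, and so $|U|=\operatorname{rank}C=|V|$.

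**Its free covariates are Gaussian.** By (5) and Hypothesis 3, the characteristic functions of $X_U$ and $X_V$ satisfy
$$\varphi_U(t)=\varphi_V(Ct)\,e^{-(1-c)\|t\|^2/2},\qquad \varphi_V(s)=\varphi_U(C's)\,e^{-(1-c)\|s\|^2/2}.$$
Therefore $\varphi_U(t)=\varphi_U(ct)\,e^{-(1-c^2)\|t\|^2/2}$. The continuous function $\psi(t)=\varphi_U(t)e^{\|t\|^2/2}$ then satisfies $\psi(t)=\psi(c^nt)$ for every $n\ge1$. Letting $n\to\infty$ gives $\psi(t)=\psi(0)=1$, so $X_U$ is standard Gaussian.

### 6.2 Sufficiency

Take a reversible block with Gaussian free covariates $U$, responses $V$ and matrix $C$. By Hypothesis 3, the vector $(X_U,X_V)$ is Gaussian and independent of all free covariates and noises outside the block. The rows of $C$ are orthogonal, so (1) gives $\operatorname{Var}(X_V)=I$. Put $\eta=X_U-C'X_V$. Then
$$\operatorname{cov}(\eta,X_V)=C'-C'=0,\qquad \operatorname{Var}(\eta)=I-C'C=(1-c)I.$$
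So the coordinates of $X_V$ and $\eta$ are independent Gaussian variables with positive variances. No column of $C$ is zero. Replacing the sub-regressions of the block by $X_U=C'X_V+\eta$, and keeping all the others, therefore gives a different structure that generates $X$. □

**Remark.** This reversal preserves $|J_r|$, and each new sub-regression has at most $|J_r|$ predictors. Theorem 2 thus remains valid within the structures satisfying the size bounds $|J_r|<d/2$ and $|P_i|<d/2$, $i\in J_r$, of [6, Hypothesis 5].
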